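# Sharp Eigenvalue Conditions for the Unbalanced Procrustes Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yang, Shen, and Ying showed that a global minimizer $X$ of $\operatorname{trace}(X^{\mathrm T}AX)+2\operatorname{trace}(X^{\mathrm T}B)$ over the $n\times\ell$ matrices with orthonormal columns, $n>\ell$, is an eigenbasis of $E(X)=A+XB^{\mathrm T}+BX^{\mathrm T}$ for the $\ell$ smallest eigenvalues. We prove a sharp quantitative form of this theorem. Let $\Delta$ be the spread of the spectrum of $A$ and $\sigma_j$ the $j$th largest singular value of $B$. The $j$th smallest eigenvalue of $E(X)$ lies below the $(\ell+1)$st by at least $\sigma_j^2/\Delta$ if $\sigma_j<\Delta$, and by at least $2\sigma_j-\Delta$ otherwise. For $n\ge2\ell+1$, all $\ell$ bounds can be attained at once. We also give two converses. The first holds when $\sigma_\ell\ge\Delta$ and $\sigma_\ell>0$. The second uses a different eigenvalue problem and holds when $B$ has rank one. Both thresholds are optimal. Finally, for $B$ of any rank, we show that the matrices $E(X_k)$ of the inexact self-consistent field (SCF) iteration converge, provided that the eigensolves give sufficient decrease and are asymptotically exact along a subsequence.

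**Key words.** Procrustes problem, nonlinear eigenvalue problem, eigenvalue gap, global optimality, inexact self-consistent field iteration

**AMS subject classifications.** 65F15, 65H17, 90C26, 15A42

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric and $B\in\mathbb R^{n\times\ell}$ with $n>\ell$. We consider the minimization

$$\min_{X\in\mathbb O^{n\times\ell}}\{f(X):=\operatorname{trace}(X^{\mathrm T}AX)+2\operatorname{trace}(X^{\mathrm T}B)\}\tag{1.1}$$

on the Stiefel manifold $\mathbb O^{n\times\ell}=\{X:X^{\mathrm T}X=I_\ell\}$. The choice $A=C^{\mathrm T}C$, $B=-C^{\mathrm T}D$ gives the unbalanced Procrustes problem $\min\|CX-D\|_F^2$. Classical optimality conditions can be found in [5, 6, 19], and Shu [14] recently proved that the problem is NP-hard.

Zhang, Yang, Shen, and Ying [17] connected (1.1) with the eigenvector-dependent nonlinear eigenvalue problem (NEPv)

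$$E(X)X=X\Psi,\qquad E(X):=A+XB^{\mathrm T}+BX^{\mathrm T}.\tag{1.2}$$

We call $X\in\mathbb O^{n\times\ell}$ *aligned* if $M(X):=-X^{\mathrm T}B$ is symmetric positive semidefinite. A *solution of the NEPv* is an aligned $X$ satisfying (1.2) for which $\Psi$ carries the $\ell$ smallest eigenvalues of $E(X)$. By [17, Theorems 2.4 and 3.3], every global minimizer is such a solution.

This result does not say whether the $\ell$ eigenvalues are separated from the others, or when a solution is a global minimizer. The separation matters for computation. The convergence results [17, Theorems 4.3 and 4.5] for the self-consistent field (SCF) iteration assume a positive gap, and [17, section 6.2.1] regards this gap as unavailable in advance. Convergence of the iterates is obtained there for exact eigensolves, under an isolation assumption and $\operatorname{rank}(X^{\mathrm T}B)=\ell$. The last condition never holds in orthogonal least squares regression [17, eq. (6.5)], where the columns of $B$ sum to zero.

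The approach has since been extended to trace ratio problems [16] and to a general theory [9]. Lu and Li [11] proved that global minimizers satisfy $\operatorname{rank}(X^{\mathrm T}B)=\operatorname{rank}(B)$, and expressed the local rate of SCF as a spectral radius at the solution. Chen, Cheng, and Holtz [4] bounded the Lagrange multiplier at local minimizers. These two optimality results together imply that the gap is positive when $B$ has full column rank, but they give no value for it. As for sufficient conditions, [4] gives one involving the lowest eigenvectors of $A$. Tang, Khoo, Lai, and Lim [15] prove exactness of a semidefinite relaxation for general quadratics, under a condition that for (1.1), after the best shift of $A$, reads $\sigma_\ell>(1+\sqrt\ell)\Delta/2$ in the notation below.

This paper makes three contributions.

(i) For all $A$ and $B$, we bound the $\ell$ gaps $\lambda_{\ell+1}(E(X))-\lambda_j(E(X))$ at a global minimizer from below in terms of the data (Theorem 3.1). For $n\ge2\ell+1$, no better bounds in terms of $B$ and $\Delta$ exist.

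(ii) We show that the NEPv characterizes the global minimizer when $\sigma_\ell\ge\Delta$ and $\sigma_\ell>0$, and that the threshold $\Delta$ is optimal (Theorem 3.4). For $\operatorname{rank}(B)=r\ge1$, a second NEPv gives a necessary condition and a sufficient condition that differ by $r-1$ eigenvalues, and this number is optimal (Theorem 3.5).

(iii) For $B$ of any rank, we prove convergence of $E(X_k)$ in the inexact SCF iteration under two accuracy conditions on the eigensolver, with no gap or isolation assumption (Theorem 4.2). For exact eigensolves and $\sigma_\ell>\Delta$, we determine the worst-case asymptotic rate (Theorem 4.4).

Section 2 prepares the optimality conditions, section 3 proves (i) and (ii), and section 4 proves (iii). We conclude in section 5.

**Notation.** Eigenvalues of a symmetric matrix are ordered as $\lambda_1\le\lambda_2\le\cdots$. We write $\theta_i=\lambda_i(A)$ and $\Delta=\theta_n-\theta_1$. The singular values of $B$ are $\sigma_1\ge\dots\ge\sigma_\ell\ge0$. The symbols $\mathcal R$, $\mathcal N$, and $\dagger$ denote range, null space, and pseudoinverse, and $e_j$ is a coordinate vector. Vector norms are Euclidean. For $X\in\mathbb O^{n\times\ell}$, we choose $X_\perp$ so that $[X,X_\perp]$ is orthogonal, and set

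$$A_\perp=X_\perp^{\mathrm T}AX_\perp,\qquad B_\perp=X_\perp^{\mathrm T}B,\qquad \alpha=\lambda_1(A_\perp).$$

## 2. Optimality conditions

### 2.1. Local optimality conditions

Every local minimizer $X$ is a KKT point [5, 6], meaning that

$$AX+X\Lambda=-B\quad\text{for a symmetric }\Lambda.\tag{2.1}$$

At a KKT point, $M=M(X)=X^{\mathrm T}AX+\Lambda$ is symmetric and $X_\perp^{\mathrm T}AX=-B_\perp$. Consequently,

$$[X,X_\perp]^{\mathrm T}E(X)[X,X_\perp]=\operatorname{diag}(\Psi,A_\perp),\qquad \Psi=X^{\mathrm T}AX-2M=-\Lambda-M.\tag{2.2}$$

For $Y\in\mathbb O^{n\times\ell}$ and $H=Y-X$, the constraints give

$$Y^{\mathrm T}H+H^{\mathrm T}Y=H^{\mathrm T}H=-(X^{\mathrm T}H+H^{\mathrm T}X).\tag{2.3}$$

Expanding $f(X+H)$ and using (2.1) and (2.3), we obtain

$$f(Y)-f(X)=q(H):=\operatorname{trace}(H^{\mathrm T}AH)+\operatorname{trace}(H\Lambda H^{\mathrm T}).\tag{2.4}$$

A matrix $H$ is tangent at $X$ if $X^{\mathrm T}H$ is skew-symmetric. At a local minimizer, $q\ge0$ on the tangent space. If $q$ is positive definite there, the KKT point is a strict local minimizer [17, Lemma 2.2].

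### 2.2. Global optimality conditions

The first assertion below is the trust-region optimality condition [12] applied to a single column, a reduction also used in [18]. The inequality $\alpha I+\Lambda\succcurlyeq0$ appears in [4, Proposition 2.4], and $\mathcal N(M)=\mathcal N(B)$ is due to [11]. Item (ii) quantifies the latter.

**Lemma 2.1.** *Let $X$ be a global minimizer, $v\in\mathbb R^\ell$ a unit vector, and $m=v^{\mathrm T}Mv$. Then $A+(v^{\mathrm T}\Lambda v)I$ is positive semidefinite on $\operatorname{span}\{Xv\}\oplus\mathcal R(X_\perp)$. Moreover,*

(i) *$M\succcurlyeq0$ and $\alpha I+\Lambda\succcurlyeq0$;*

(ii) *if $m\le\Delta/2$, then $\|B_\perp v\|^2\le m(\Delta-m)$. In particular, $\mathcal N(M)=\mathcal N(B)$.*

*Proof.* Put $x=Xv$, and let $y=cx+u$ be a unit vector with $u\in\mathcal R(X_\perp)$ and $c\ne0$. For $Y=(I-2yy^{\mathrm T})X$ we have $Y-X=-2cyv^{\mathrm T}$, so (2.4) gives

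$$0\le4c^2(y^{\mathrm T}Ay+v^{\mathrm T}\Lambda v).$$

The case $c=0$ follows by continuity. Taking $y=x$ and $y\in\mathcal R(X_\perp)$ gives (i).

For (ii), suppose $\beta=\|B_\perp v\|=\|X_\perp^{\mathrm T}Ax\|>0$, and let $u$ be the unit vector along $(I-XX^{\mathrm T})Ax$. The compression of $A+(v^{\mathrm T}\Lambda v)I$ to $\operatorname{span}\{x,u\}$ has first row $[m,\beta]$. Its eigenvalues satisfy $0\le a_1\le m\le a_2\le a_1+\Delta$. Evaluating its characteristic polynomial at $m$ and writing $s=m-a_1\in[0,m]$, we get

$$\beta^2=(m-a_1)(a_2-m)\le s(\Delta-s)\le m(\Delta-m).$$

Finally, $\|Bv\|^2=\|Mv\|^2+\|B_\perp v\|^2$, so $Mv=0$ if and only if $Bv=0$. ∎

## 3. The related NEPv

### 3.1. A sharp bound on the eigenvalue gaps

Define

$$\varphi(\sigma)=\begin{cases}\sigma^2/\Delta,&0\le\sigma<\Delta,\\ 2\sigma-\Delta,&\sigma\ge\Delta.\end{cases}$$

We shall also refer to the condition

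$$\dim\big(\mathcal N(A-\theta I)\cap\mathcal N(B^{\mathrm T})\big)\le1\quad\text{for all }\theta\in\mathbb R,\tag{3.1}$$

which holds, for example, if the eigenvalues of $A$ are simple. The following is our main result.

**Theorem 3.1.** *Every global minimizer $X$ of* (1.1) *is a solution of the NEPv and satisfies*

$$\lambda_{\ell+1}(E(X))-\lambda_j(E(X))\ge\varphi(\sigma_j),\qquad j=1,\dots,\ell.\tag{3.2}$$

*Furthermore,*

(i) *$\lambda_{\ell+1}(E(X))>\lambda_\ell(E(X))$ if $\operatorname{rank}(B)=\ell$ or if* (3.1) *holds;*

(ii) *for $n\ge2\ell+1$, every $B$, and every $\Delta>0$, there are an $A\succcurlyeq0$ with spread $\Delta$ and a global minimizer for which all the inequalities* (3.2) *are equalities.*

*Proof.* A shift of $A$ changes neither the minimizers nor the gaps, so assume $0\preccurlyeq A\preccurlyeq\Delta I$. By (2.2) and Lemma 2.1(i),

$$T:=\alpha I-\Psi=(\alpha I+\Lambda)+M\succcurlyeq M\succcurlyeq0.\tag{3.3}$$

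Hence $X$ solves the NEPv and $\lambda_{\ell+1}(E(X))=\alpha$. Fix $j$ and put $p=\ell-j+1$. The left side of (3.2) is $\eta:=\lambda_p(T)$, while $\sigma_j^2=\lambda_p(B^{\mathrm T}B)$. The function

$$\chi(t)=\begin{cases}\Delta t,&0\le t\le\Delta,\\ (t+\Delta)^2/4,&t\ge\Delta\end{cases}$$

is strictly increasing and satisfies $\chi(\varphi(\sigma))=\sigma^2$. By the Courant–Fischer theorem, it suffices to find a $p$-dimensional subspace $\mathcal S$ such that

$$\|Bv\|^2\le\chi(\eta)\quad\text{for all unit }v\in\mathcal S.\tag{3.4}$$

The choice of $\mathcal S$ depends on the size of $\eta$. Throughout, $m=v^{\mathrm T}Mv$.

*Case 1: $\eta\le\Delta/2$.* Let $\mathcal S$ be spanned by eigenvectors for the $p$ smallest eigenvalues of $M$. By (3.3), these eigenvalues lie in $[0,\eta]$. Thus $m\le\eta$ and $\|Mv\|^2\le\eta m$, and Lemma 2.1(ii) yields

$$\|Bv\|^2\le\eta m+m(\Delta-m)=\Delta\eta-(\eta-m)(\Delta-m)\le\chi(\eta).$$

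*Case 2: $\eta>\Delta/2$.* Let $\mathcal S$ be spanned by eigenvectors for the $p$ smallest eigenvalues of $T$. Put $x=Xv$, $t=v^{\mathrm T}Tv$, and $a=x^{\mathrm T}Ax\in[0,\Delta]$. From (3.3), the identity $2M=T+X^{\mathrm T}AX-\alpha I$, and $\alpha\ge0$, we have

$$0\le m\le t\le\eta,\qquad 2m-a\le t.\tag{3.5}$$

The vectors $w_1=Tv-tv$ and $w_2=X^{\mathrm T}Ax-av$ are orthogonal to $v$, and $Mv=mv+(w_1+w_2)/2$. Therefore

$$\|Mv\|^2=m^2+\tfrac14\|w_1+w_2\|^2\le m^2+\tfrac13\|w_1\|^2+\|w_2\|^2.$$

Since $A^2\preccurlyeq\Delta A$, we also have

$$\|B_\perp v\|^2=\|Ax\|^2-a^2-\|w_2\|^2\le a(\Delta-a)-\|w_2\|^2.$$

The choice of $\mathcal S$ gives $\|w_1\|^2=\|Tv\|^2-t^2\le t(\eta-t)$. Adding the last two displays cancels $w_2$ and leaves

$$\|Bv\|^2\le m^2+a(\Delta-a)+\tfrac13t(\eta-t).\tag{3.6}$$

Let $\widetilde\chi(s)=s^2+\Delta^2/4$ for $0\le s\le\Delta/2$, and $\widetilde\chi(s)=\chi(s)$ otherwise. This function is continuously differentiable, with $\widetilde\chi'(s)\ge s/2$ and $\widetilde\chi(s)\ge\Delta s$. We claim that

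$$m^2+a(\Delta-a)\le\widetilde\chi(t).\tag{3.7}$$

If $m\le\Delta/2$, the left side is at most $\widetilde\chi(m)\le\widetilde\chi(t)$. If $\Delta/2<m\le\Delta$, then (3.5) gives $m-a\le t-m$, and

$$m^2+a(\Delta-a)=\Delta m+(2m-\Delta)(m-a)-(m-a)^2\le\Delta m+\Delta(t-m)=\Delta t.$$

If $m>\Delta$, then $t>\Delta$ and

$$m^2+a(\Delta-a)\le m^2+m(\Delta-a)\le\Big(m+\frac{\Delta-a}2\Big)^2\le\frac{(t+\Delta)^2}4.$$

This proves (3.7). The derivative bound gives $\widetilde\chi(\eta)-\widetilde\chi(t)\ge t(\eta-t)/2$. Hence (3.6) and (3.7) imply $\|Bv\|^2\le\widetilde\chi(\eta)=\chi(\eta)$. This establishes (3.4), and with it (3.2).

For (i), the full-rank case follows from (3.2). In general, suppose the gap vanishes, and take a unit vector $v$ with $Tv=0$. Then $Mv=0$ by (3.3) and $Bv=0$ by Lemma 2.1. Thus $x=Xv$ satisfies $B^{\mathrm T}x=0$ and $Ax=E(X)x=\alpha x$. Choose a unit vector $u\in\mathcal R(X_\perp)$ with $E(X)u=\alpha u$, so that $u^{\mathrm T}Au=\alpha$.

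The matrix $Y=X+(u-x)v^{\mathrm T}$ is feasible and has $f(Y)=f(X)$. It is therefore a global minimizer, and $Y^{\mathrm T}B$ is symmetric. It follows that $B^{\mathrm T}u=B^{\mathrm T}Yv=Y^{\mathrm T}Bv=0$, and then $Au=E(X)u=\alpha u$. The vectors $x$ and $u$ violate (3.1).

For (ii), after orthogonal changes of coordinates we may take $B=-[\sigma_1e_1,\dots,\sigma_\ell e_\ell]$. Let $A=\operatorname{diag}(\Delta I_\ell,0)$ and $s_j=\min\{1,\sigma_j/\Delta\}$, and let $X$ have the columns $s_je_j+(1-s_j^2)^{1/2}e_{\ell+j}$. Then (2.1) holds with $\Lambda=\operatorname{diag}(\max\{\sigma_j-\Delta,0\})$. Since $A\succcurlyeq0$ and $\Lambda\succcurlyeq0$, the point $X$ is a global minimizer by (2.4). Moreover, $M=\operatorname{diag}(\sigma_js_j)$ and $\Psi=-\operatorname{diag}(\varphi(\sigma_j))$. Finally, $\alpha=0$ because $e_n\in\mathcal R(X_\perp)$. ∎

*Remark 3.2.* Condition (3.2) can reject local minimizers that pass the tests of [17, Theorem 3.3] and [11]. For $0<\varepsilon\le1/4$, take

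$$A=\begin{bmatrix}\varepsilon&1\\1&\varepsilon\end{bmatrix},\qquad B=-\begin{bmatrix}\varepsilon\\1\end{bmatrix},\qquad X=e_1.$$

Here $\Lambda=0$ and $M=\alpha=\varepsilon$. Thus $X$ is a strict local minimizer, solves the NEPv, and has $\operatorname{rank}(X^{\mathrm T}B)=\operatorname{rank}(B)$. Its gap $2\varepsilon$ is nevertheless smaller than $\varphi(\sigma_1)=(1+\varepsilon^2)/2$. The principle that minimality forces a gap has a precedent in Hartree–Fock theory [2].

For a local minimizer with $\ell\ge2$, it is shown in [17, Theorem 3.4] that $\lambda_1(\Psi)\le\lambda_\ell(E(X))$. In fact, all but one of the eigenvalues of $\Psi$ can be located exactly.

**Proposition 3.3.** *If $\ell\ge2$ and $X$ is a local minimizer, then $\lambda_j(\Psi)=\lambda_j(E(X))$ for $1\le j\le\ell-1$.*

*Proof.* The tangent directions $uv^{\mathrm T}$ with $u\in\mathcal R(X_\perp)$ give $\alpha I+\Lambda\succcurlyeq0$, that is, $\alpha I-\Psi\succcurlyeq M$. Let $v_1,v_2$ be orthonormal eigenvectors for the two smallest eigenvalues of $M$, and let $K=v_1v_2^{\mathrm T}-v_2v_1^{\mathrm T}$. As in [17, Corollary 2.3],

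$$0\le q(XK)=\operatorname{trace}(K^{\mathrm T}MK)=\lambda_1(M)+\lambda_2(M).$$

Hence $\lambda_2(M)\ge0$ and $\lambda_{\ell-1}(\Psi)\le\alpha$. Now use (2.2). ∎

### 3.2. Sufficiency of the NEPv

The point $\sigma=\Delta$, where the formula for $\varphi$ changes, is also the threshold for a converse. The proof verifies the known certificate $\Lambda+\theta_1I\succcurlyeq0$ of [19, Theorem 4.1].

**Theorem 3.4.** (i) *Suppose $\sigma_\ell\ge\Delta$ and $\sigma_\ell>0$. Then* (1.1) *has a unique global minimizer. It is the only aligned KKT point, and hence the only solution of the NEPv. Its multiplier satisfies*

$$\Lambda+\theta_1I\succcurlyeq(1-\Delta/\sigma_\ell)M.\tag{3.8}$$

(ii) *For every $\ell$ and $0<\sigma<\Delta$, there is a problem with $n=\ell+1$, spread $\Delta$, and $\sigma_1=\dots=\sigma_\ell=\sigma$ in which a strict local, nonglobal minimizer solves the NEPv.*

*Proof.* For (i), let $X$ be an aligned KKT point, $\Lambda v=\lambda v$ with $\|v\|=1$, and $x=Xv$. Then

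$$(A+\lambda I)x=-Bv\ne0,\qquad x^{\mathrm T}(A+\lambda I)x=v^{\mathrm T}Mv\ge0.$$

These relations exclude $A+\lambda I\preccurlyeq0$. Thus $\lambda>-\theta_n$, and $-\theta_1-\lambda<\Delta\le\sigma_\ell$. Since

$$\sigma_\ell\le\|A+\lambda I\|_2=\max\{\theta_n+\lambda,\,-\theta_1-\lambda\},$$

we must have $\theta_n+\lambda\ge\sigma_\ell$. Hence $\Lambda+\theta_1I\succcurlyeq(\sigma_\ell-\Delta)I$. Also, $\Lambda=M-X^{\mathrm T}AX$ gives $\Lambda+\theta_1I\succcurlyeq M-\Delta I$. Combining these two inequalities with the weights $\Delta/\sigma_\ell$ and $1-\Delta/\sigma_\ell$ yields (3.8). In particular, $q\ge0$, and $X$ is a global minimizer.

If $X+H$ is also a global minimizer, then $q(H)=0$. Thus $(A-\theta_1I)H=0$ and $H(\Lambda+\theta_1I)=0$. For an eigenvector $v$ as above, $\lambda>-\theta_1$ implies $Hv=0$. If $\lambda=-\theta_1$, then $\sigma_\ell=\Delta>0$ and $\|(A-\theta_1I)x\|\ge\Delta$, so $Ax=\theta_nx$. In this case $x\perp Hv$, and $\|x+Hv\|=1$ again forces $Hv=0$. Therefore $H=0$.

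For (ii), let $A=\Delta e_1e_1^{\mathrm T}$. For small $\varepsilon\ge0$, choose $s,c>0$ with $s^2+c^2=1$ and $(\Delta-\varepsilon)^2s^2+\varepsilon^2c^2=\sigma^2$. These depend continuously on $\varepsilon$. Set

$$X=[se_1+ce_n,e_2,\dots,e_\ell],\qquad\Lambda=\operatorname{diag}(-\varepsilon,\sigma,\dots,\sigma),\qquad B=-AX-X\Lambda.$$

Then $B^{\mathrm T}B=\sigma^2I$. For small $\varepsilon$, we have $M=\operatorname{diag}(\Delta s^2-\varepsilon,\sigma,\dots,\sigma)\succ0$ and $\alpha=\Delta c^2>\varepsilon$. By (2.2), $X$ solves the NEPv.

At $\varepsilon=0$, the form $q$ is nonnegative and vanishes only at $H=de_1^{\mathrm T}$ with $d\perp e_1$. Such an $H$ is tangent only if $X^{\mathrm T}d=0$, which forces $d=0$. By continuity, $X$ is a strict local minimizer for small $\varepsilon>0$. However, replacing $c$ by $-c$ in $X$ changes $f$ by $q(-2ce_ne_1^{\mathrm T})=-4c^2\varepsilon<0$. ∎

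### 3.3. A second NEPv

A different matrix gives information with no restriction on the size of $B$. Following [11], call an aligned $X$ *regular* if $\operatorname{rank}(M)=\operatorname{rank}(B)$. Global minimizers are regular by Lemma 2.1. For regular $X$, we have $\mathcal R(M)=\mathcal R(B^{\mathrm T})$ and hence $BM^\dagger M=B$. Define

$$G(X):=A-BM^\dagger B^{\mathrm T}.$$

Then $G(X)X=AX+B$, so a regular $X$ is a KKT point exactly when it is an eigenbasis of $G(X)$. In that case,

$$[X,X_\perp]^{\mathrm T}G(X)[X,X_\perp]=\operatorname{diag}(-\Lambda,G_\perp),\qquad G_\perp=A_\perp-B_\perp M^\dagger B_\perp^{\mathrm T}.$$

Item (i) below is a weak duality certificate; see [3, 19] for other uses of duality in this problem. Items (ii) and (iii) determine how far it is from being necessary.

**Theorem 3.5.** *Let $r=\operatorname{rank}(B)\ge1$.*

(i) *If a regular $X$ is an eigenbasis of $G(X)$ for the $\ell$ smallest eigenvalues, then $X$ is a global minimizer.*

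(ii) *If $X$ is a global minimizer, then at most $r-1$ eigenvalues of $G_\perp$ lie strictly below $\gamma:=\lambda_\ell(-\Lambda)$. In particular, for $r=1$ and any $\ell$, the condition in* (i) *is necessary and sufficient.*

(iii) *For all $2\le r\le\ell$, the number $r-1$ is attained by a problem with $n=\ell+r-1$.*

*Proof.* For (i), every $Y\in\mathbb O^{n\times\ell}$ satisfies

$$f(Y)=\operatorname{trace}(Y^{\mathrm T}G(X)Y)-\operatorname{trace}(M)+\|(Y^{\mathrm T}B+M)(M^\dagger)^{1/2}\|_F^2,$$

where $M=M(X)$. The choice $Y=X$ minimizes the first term and annihilates the last.

For (ii), let $v$ be a unit vector with $\Lambda v=-\gamma v$. Suppose first that $m=v^{\mathrm T}Mv>0$. Lemma 2.1 and a Schur complement give

$$S:=A_\perp-\gamma I-\frac1mB_\perp vv^{\mathrm T}B_\perp^{\mathrm T}\succcurlyeq0.$$

With $F=B_\perp(M^\dagger)^{1/2}$ and the unit vector $w=M^{1/2}v/\sqrt m$, we have

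$$G_\perp-\gamma I=S-F(I-ww^{\mathrm T})F^{\mathrm T}.$$

The matrix $F(I-ww^{\mathrm T})$ vanishes on $\mathcal N(M)\oplus\operatorname{span}\{w\}$, so its rank is at most $r-1$. This proves the assertion when $m>0$.

If $m=0$, then $Mv=0$ and $Bv=0$, and $x=Xv$ satisfies $Ax=\gamma x$. For $u\in\mathcal R(X_\perp)$, put $z=M^\dagger B^{\mathrm T}u$, which is orthogonal to $v$. The matrix $H=(Xz+u)v^{\mathrm T}-xz^{\mathrm T}$ is tangent, and

$$0\le q(H)=z^{\mathrm T}Mz-2u^{\mathrm T}Bz+u^{\mathrm T}(A-\gamma I)u=u^{\mathrm T}(G(X)-\gamma I)u.$$

In this case no eigenvalue of $G_\perp$ is below $\gamma$.

For (iii), let

$$A=\operatorname{diag}(2,0_{\ell-1},8I_{r-1}),\qquad B=-[e_1,4e_{\ell+1},\dots,4e_{\ell+r-1},0,\dots,0].$$

Let the $j$th column of $X$ be $\frac{\sqrt3}2e_j+\frac12e_{\ell+j-1}$ for $2\le j\le r$, and $e_j$ otherwise. Then (2.1) holds with $\Lambda=-e_1e_1^{\mathrm T}$. Moreover, $M=\operatorname{diag}(1,2I_{r-1},0)$ and $G(X)=e_1e_1^{\mathrm T}$. Hence $\gamma=1$, while $G_\perp$ is the zero matrix of order $r-1$. It remains to show that $X$ is a global minimizer.

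Let $Y\in\mathbb O^{n\times\ell}$. The subscripts $1$ and $2$ on $X$, $Y$, and the vector $z$ below denote the first $\ell$ and the last $r-1$ rows. Put

$$y=Y^{\mathrm T}e_1,\qquad z=e_1-Yy,\qquad\xi=\|y-e_1\|,\qquad d=\|Y_2-X_2\|_F,$$

and $\beta^2=\|z\|^2=1-\|y\|^2\le1$. Since $\|(Y-X)e_1\|^2=\xi^2+\beta^2$, (2.4) gives

$$f(Y)-f(X)=2\xi^2+8d^2-(\xi^2+\beta^2)=\xi^2+8d^2-\beta^2.\tag{3.9}$$

From $\|X_2\|_2=1/2$ and $X_2e_1=0$, we obtain

$$\tau:=\|Y_2\|_2\le d+\tfrac12,\qquad\|z_2\|=\|Y_2y\|\le d+\tfrac12\xi.$$

The square matrix $Y_1$ has smallest singular value $(1-\tau^2)^{1/2}$, and $Y_1^{\mathrm T}z_1=-Y_2^{\mathrm T}z_2$. Therefore $(1-\tau^2)\|z_1\|^2\le\tau^2\|z_2\|^2$, which gives

$$\beta^2\le\tau^2\beta^2+\|z_2\|^2\le4d^2+\tfrac12\beta^2+\tfrac12\xi^2.$$

Thus (3.9) is nonnegative. ∎

For $\ell=1$ and $B\ne0$, a Schur complement turns the condition in (i) into the trust-region condition $A+\Lambda I\succcurlyeq0$ of [12].

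## 4. Convergence analysis

Given $X_k$, the inexact SCF iteration [17, section 5.1] computes an approximate orthonormal eigenbasis $\widehat X$ of $E(X_k)$ for the $\ell$ smallest eigenvalues. It then sets $X_{k+1}=-\widehat XP$, where $P$ is any orthogonal polar factor of $\widehat X^{\mathrm T}B$. Thus $X_k$ is aligned for $k\ge1$. Define the residual

$$g(X)=(I-XX^{\mathrm T})E(X)X=(I-XX^{\mathrm T})(AX+B).$$

At an aligned $X$, the Riemannian gradient of $f$ is $2g(X)$. We use two accuracy conditions on the eigensolver. The first is sufficient decrease: for some $c>0$ and all $k\ge1$,

$$\operatorname{trace}(X_{k+1}^{\mathrm T}E(X_k)X_{k+1})\le f(X_k)-c\|g(X_k)\|_F^2.\tag{4.1}$$

The second is asymptotic exactness along a subsequence:

$$\liminf_{k\to\infty}\Big[\operatorname{trace}(X_{k+1}^{\mathrm T}E(X_k)X_{k+1})-\sum_{i=1}^\ell\lambda_i(E(X_k))\Big]=0.\tag{4.2}$$

**Lemma 4.1.** *Let $X,Y\in\mathbb O^{n\times\ell}$ with $Y$ aligned, and put $H=Y-X$ and $M'=M(Y)$.*

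(i) *$\operatorname{trace}(Y^{\mathrm T}E(X)Y)=f(Y)+\operatorname{trace}(HM'H^{\mathrm T})$.*

(ii) *If $\mathcal R(Y)$ is invariant under $E(X)$, then*

$$g(Y)=-HM'+BH^{\mathrm T}Y+YS,\qquad S=Y^{\mathrm T}HM'+M'H^{\mathrm T}Y.$$

(iii) *If $F$ is symmetric with spread at most $L$, then*

$$\|(I-XX^{\mathrm T})FX\|_F^2\le2L\Big[\operatorname{trace}(X^{\mathrm T}FX)-\sum_{i=1}^\ell\lambda_i(F)\Big].$$

*Proof.* We have $E(Y)Y=E(X)Y-HM'+BH^{\mathrm T}Y$. Multiplying by $Y^{\mathrm T}$, taking traces, and using (2.3) gives (i). Multiplying by $I-YY^{\mathrm T}$ gives (ii).

For (iii), split $F-\lambda_\ell(F)I=F_+-F_-$ into its positive and negative parts, so that $F_\pm^2\preccurlyeq LF_\pm$. The bracket equals $\operatorname{trace}(X^{\mathrm T}F_+X)+\operatorname{trace}((I-XX^{\mathrm T})F_-)$. The left side is at most $2\|F_+X\|_F^2+2\|(I-XX^{\mathrm T})F_-\|_F^2$, and the claim follows. ∎

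Fix $L>0$ with $L\ge\Delta+4\|B\|_2$. By (iii), exact eigensolves satisfy (4.1) with $c=1/(2L)$. So does unpreconditioned LOBPCG [7], started at $X_k$ and run for at least one step; to see this, apply (iii) to the compression of $E(X_k)$ to $\mathcal R([X_k,g(X_k)])$.

A solver that always achieves a fixed positive fraction of the decrease $f(X_k)-\sum_{i\le\ell}\lambda_i(E(X_k))$ satisfies both conditions. Indeed, (iii) gives (4.1), and (i) shows that these decreases are summable, which gives (4.2).

**Theorem 4.2.** *Let $B$ have any rank, and let $\{X_k\}$ be an inexact SCF sequence satisfying* (4.1).

(i) *We have $\sum_k\|g(X_k)\|_F<\infty$, and $M(X_k)$ converges to a matrix $M_\infty$.*

(ii) *If* (4.2) *holds, or if $\operatorname{rank}(M_\infty)=\operatorname{rank}(B)$, then $X_kB^{\mathrm T}$ and $E(X_k)$ converge. Under* (4.2)*, every accumulation point solves the NEPv.*

(iii) *If* (4.2) *and* (3.1) *hold, then the subspaces $\mathcal R(X_k)$ converge.*

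The proof begins with the standard Łojasiewicz argument [1], which was applied to Hartree–Fock iterations in [8]. In our setting it does not control the steps $X_{k+1}-X_k$, so we work with the weighted iterates $X_kM(X_k)^2$. A related passage through transformed iterates and a matrix square root occurs, for a different iteration, in [13].

*Proof.* For $k\ge1$, write $M_k=M(X_k)$, $H_k=X_{k+1}-X_k$, and $\delta_k=f(X_k)-f(X_{k+1})$. Lemma 4.1(i) and (4.1) give

$$c\|g(X_k)\|_F^2\le\delta_k,\qquad\|H_kM_{k+1}\|_F^2\le\|B\|_2\,\delta_k.\tag{4.3}$$

Thus $f(X_k)$ decreases to a limit $\nu$. The function $f$ is analytic on a compact analytic manifold. By the Łojasiewicz inequality [10], there are $\vartheta\in(0,1)$ and $c_1>0$ such that $c_1|f(X)-\nu|^\vartheta\le\|\operatorname{grad}f(X)\|_F$ whenever $f(X)$ is close enough to $\nu$.

Put $\epsilon_k=f(X_k)-\nu$. If some $\epsilon_k$ vanishes, then $\delta_k$ is eventually zero. Otherwise, (4.3) gives $\sqrt{\delta_k}\ge c_2\epsilon_k^\vartheta$ for large $k$ and some $c_2>0$. By concavity,

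$$\epsilon_k^{1-\vartheta}-\epsilon_{k+1}^{1-\vartheta}\ge(1-\vartheta)\epsilon_k^{-\vartheta}\delta_k\ge(1-\vartheta)c_2\sqrt{\delta_k}.$$

In both cases $\sum\sqrt{\delta_k}<\infty$. Hence $g(X_k)$ and $H_kM_{k+1}$ are summable in norm.

The matrix $N_k=M_{k+1}-M_k=-B^{\mathrm T}H_k$ is symmetric, and

$$M_{k+1}^2-M_k^2=N_kM_{k+1}+M_{k+1}N_k-N_k^2.$$

The first two terms on the right are summable in norm, because $N_kM_{k+1}=-B^{\mathrm T}H_kM_{k+1}$. Taking traces and telescoping shows that $\sum\|N_k\|_F^2<\infty$. Therefore $M_{k+1}^2-M_k^2$ is summable in norm, and so is

$$X_{k+1}M_{k+1}^2-X_kM_k^2=H_kM_{k+1}^2+X_k(M_{k+1}^2-M_k^2).$$

Since $M_k\succcurlyeq0$, continuity of the square root gives $M_k\to M_\infty$, which proves (i). Any two accumulation points $X$ and $Y$ are aligned KKT points with value $\nu$. The convergence of $X_kM_k^2$ implies

$$(Y-X)M_\infty=0.\tag{4.4}$$

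For (ii), if $\operatorname{rank}(M_\infty)=\operatorname{rank}(B)$, then $\mathcal R(M_\infty)=\mathcal R(B^{\mathrm T})$, and (4.4) gives $YB^{\mathrm T}=XB^{\mathrm T}$.

Suppose instead that (4.2) holds. The trace in (4.2) lies between $f(X_{k+1})$ and $f(X_k)$, so some accumulation point $X$ satisfies $\sum_{i\le\ell}\lambda_i(E(X))=\nu$. Let $Y$ be any accumulation point, and put $H=Y-X$. By (4.4) and Lemma 4.1(i), $\operatorname{trace}(Y^{\mathrm T}E(X)Y)=\nu$. Hence $Y$ is an eigenbasis of $E(X)$ for the $\ell$ smallest eigenvalues.

Since $g(Y)=0$ and $HM_\infty=0$, Lemma 4.1(ii) reduces to $BH^{\mathrm T}Y=0$. By (2.3),

$$BH^{\mathrm T}HB^{\mathrm T}=B(H^{\mathrm T}Y+Y^{\mathrm T}H)B^{\mathrm T}=0.$$

Thus $YB^{\mathrm T}=XB^{\mathrm T}$ and $E(Y)=E(X)$, so $Y$ solves the NEPv. In both cases the bounded sequence $X_kB^{\mathrm T}$ has a single accumulation point, and (ii) follows.

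For (iii), let $E=\lim E(X_k)$ and $\mu=\lambda_\ell(E)$, and let $X,Y$ be accumulation points. Let $\mathcal K$ be the smallest $E$-invariant subspace containing $\mathcal R(XB^{\mathrm T})=\mathcal R(YB^{\mathrm T})$. Both $\mathcal R(X)$ and $\mathcal R(Y)$ contain $\mathcal K$ and all eigenvectors of $E$ with eigenvalue below $\mu$. They can therefore differ only in the subspaces

$$\mathcal X=\mathcal R(X)\cap\mathcal K^\perp\cap\mathcal N(E-\mu I),\qquad\mathcal Y=\mathcal R(Y)\cap\mathcal K^\perp\cap\mathcal N(E-\mu I),$$

which have equal dimension. If $x=Xv\in\mathcal X$, then $Bv=BX^{\mathrm T}x=0$ and $B^{\mathrm T}x=X^{\mathrm T}Bv=0$. Hence $Ax=Ex=\mu x$. The same holds on $\mathcal Y$. By (3.1), $\dim(\mathcal X+\mathcal Y)\le1$, so $\mathcal X=\mathcal Y$. ∎

*Remark 4.3.* The additional assumptions in (ii) and (iii) cannot simply be omitted. Let $n=3$. For $A=e_1e_2^{\mathrm T}+e_2e_1^{\mathrm T}$ and $B=-e_2/\sqrt2$, the aligned sequence $X_k=(e_1+(-1)^ke_3)/\sqrt2$ satisfies (4.1), but $X_kB^{\mathrm T}$ oscillates. For $A=0$ and $B=[-e_1,0]$, every sequence $X_k=[e_1,y_k]$ with unit vectors $y_k\perp e_1$ is an exact SCF sequence, and its subspaces need not converge.

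We finally consider the setting of Theorem 3.4(i), with unique minimizer $X_{\rm opt}$. Since $M(X_{\rm opt})\succ0$ by Lemma 2.1, the formula $\langle Z,W\rangle_*=\operatorname{trace}(ZM(X_{\rm opt})W^{\mathrm T})$ defines an inner product. We denote its norm by $\|\cdot\|_*$.

**Theorem 4.4.** *Suppose $\sigma_\ell\ge\Delta$ and $\sigma_\ell>0$. Then every inexact SCF sequence satisfying* (4.1) *converges to $X_{\rm opt}$. If $\sigma_\ell>\Delta$ and the eigensolves are exact, then*

$$\|X_{k+1}-X_{\rm opt}\|_*\le\Big(\frac{\sigma_\ell}{2\sigma_\ell-\Delta}+o(1)\Big)\|X_k-X_{\rm opt}\|_*.\tag{4.5}$$

*For all $n>\ell$, no smaller constant depending only on $\sigma_\ell$ and $\Delta$ is valid.*

*Proof.* Every accumulation point is an aligned KKT point, and so equals $X_{\rm opt}$ by Theorem 3.4(i).

For the rate, let $\Lambda$ and $q$ belong to $X_{\rm opt}$. Put $Y=X_{k+1}$, $M'=M(Y)$, and

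$$Z=Y-X_{\rm opt},\qquad Z_0=X_k-X_{\rm opt},\qquad H=Z-Z_0,\qquad\omega=\|Z\|_*+\|Z_0\|_*.$$

We evaluate $\operatorname{trace}(Z^{\mathrm T}g(Y))$ in two ways. First,

$$g(Y)=AZ+Z\Lambda+Y(\Lambda'-\Lambda),\qquad\Lambda'=M'-Y^{\mathrm T}AY.$$

The matrix $\Lambda'-\Lambda$ is symmetric and of size $O(\|Z\|_*)$. By (2.3), the symmetric part of $Z^{\mathrm T}Y$ is $Z^{\mathrm T}Z/2$. Hence

$$\operatorname{trace}(Z^{\mathrm T}g(Y))=q(Z)+O(\|Z\|_*^3).$$

Second, both $Z^{\mathrm T}B=M(X_{\rm opt})-M'$ and the matrix $S$ of Lemma 4.1(ii) are symmetric. That lemma and (2.3) give

$$\begin{aligned}\operatorname{trace}(Z^{\mathrm T}g(Y))&=-\operatorname{trace}(Z^{\mathrm T}HM')+\tfrac12\operatorname{trace}(Z^{\mathrm T}BH^{\mathrm T}H)+\tfrac12\operatorname{trace}(Z^{\mathrm T}ZS)\\&=-\langle Z-Z_0,Z\rangle_*+O(\|Z\|_*\,\omega^2).\end{aligned}$$

By (3.8), $q(Z)\ge(1-\Delta/\sigma_\ell)\|Z\|_*^2$. Comparing the two expressions and using the Cauchy–Schwarz inequality, we obtain

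$$(2-\Delta/\sigma_\ell)\|Z\|_*\le\|Z_0\|_*+O(\omega^2).$$

Since $\omega\to0$, this proves (4.5).

For sharpness, take $A=\Delta e_1e_1^{\mathrm T}$ and $B=-\sigma[e_1,\dots,e_\ell]$ with $\sigma>\Delta$, so that $X_{\rm opt}=[e_1,\dots,e_\ell]$. Let $X_k=[e_1\cos t_k+e_n\sin t_k,e_2,\dots,e_\ell]$ with $t_k>0$ small. On $\operatorname{span}\{e_1,e_n\}$, the matrix $E(X_k)$ is

$$\begin{bmatrix}\Delta-2\sigma\cos t_k&-\sigma\sin t_k\\-\sigma\sin t_k&0\end{bmatrix},$$

which has one negative eigenvalue. The other negative eigenvalues of $E(X_k)$ belong to $e_2,\dots,e_\ell$. Thus $X_{k+1}$ has the same form, with $\tan2t_{k+1}=2\sigma\sin t_k/(2\sigma\cos t_k-\Delta)$. It follows that $t_{k+1}/t_k\to\sigma/(2\sigma-\Delta)$. ∎

*Remark 4.5.* When $\sigma_\ell>\Delta$, (2.2) shows that the gap $\eta=\lambda_{\ell+1}(E(X_{\rm opt}))-\lambda_\ell(E(X_{\rm opt}))$ is at most $\Delta+2\|B\|_2<3\|B\|_2$. The factor $3\|B\|_2/\eta$ of [17, Theorem 4.5] therefore exceeds one throughout this regime, whereas the constant in (4.5) is below one.

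## 5. Conclusions

We have strengthened the eigenvalue characterization of [17] by lower bounds on all $\ell$ gaps at a global minimizer. The bounds depend only on the singular values of $B$ and the spread of $A$, and they are sharp for $n\ge2\ell+1$. The characterization becomes sufficient when $\sigma_\ell\ge\Delta$ and $\sigma_\ell>0$, and a second NEPv is necessary and sufficient when $\operatorname{rank}(B)=1$. Neither threshold can be relaxed. Under the accuracy conditions (4.1) and (4.2), the coefficient matrices of the inexact SCF iteration converge for $B$ of any rank. The subspace acceleration of [17, section 5.2] is not analyzed here.
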